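\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\Reg}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\argmax}{\operatorname*{argmax}}

\title{Over-Exploration of GP-UCB: Optimal Design Limits\\ and Linear Regret for Mat\'ern Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the standard regret bound $O(\gamma_n\sqrt n)$ for GP-UCB is tight for Mat\'ern kernels, where $\gamma_n$ is the maximum information gain over $n$ rounds. For smoothness $\nu$ on $[0,1]^d$, this bound is vacuous when $d\ge2\nu$. We show that the algorithm itself fails there. When $d>2\nu$, the empirical sampling distribution of GP-UCB with its standard confidence radius converges to the uniform distribution for every objective, so its average regret converges to that of random search. For all $d$ and $\nu$, its worst-case regret is $\Theta(\min\{n,\gamma_n\sqrt n\})$, and the best rate obtainable by tuning the regularization is $\Theta(n^{(\nu+2d)/(2\nu+2d)})$. The proofs reduce GP-UCB to a greedy procedure for D-optimal design. The same reduction gives lower bounds for polynomial exploration schedules without any confidence assumption, for variance-inflated Thompson sampling, and for neural tangent kernels.
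\end{abstract}

\section{Introduction}

Kernel bandits model the optimization of an unknown function from noisy evaluations. Their best-known algorithm is GP-UCB \cite{Sri}, which queries a maximizer of the posterior mean plus a multiple of the posterior standard deviation. For an objective in the reproducing kernel Hilbert space (RKHS), theory prescribes a multiple of order $\sqrt{\gamma_t}$ and guarantees regret $O(\gamma_n\sqrt n)$ \cite{AY,CG}. For the Mat\'ern kernel,
\[
\gamma_n\asymp n^{\alpha},\qquad \alpha:=\frac{d}{2\nu+d}.
\]
The guarantee is therefore vacuous when $d\ge2\nu$, although the minimax regret is $n^{(1+\alpha)/2}$ up to logarithms \cite{SBC,LS}.

In a COLT open problem, Vakili, Scarlett and Javidi \cite{VSJ} asked whether this gap comes from the algorithm or from its analysis, and they raised the same question for Thompson sampling. Xu \cite{Xu} constructed a kernel on which GP-UCB has linear regret along a sequence of horizons. For Mat\'ern kernels, Wang and Zhang \cite{WZ} proved a sublinear lower bound under a uniform confidence assumption. Section~6.5 of \cite{Xu} lists as open both the removal of that assumption and a linear-regret example with a Mat\'ern kernel and a fixed objective. This leads to our central question:
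\begin{quote}\emph{What regret does GP-UCB actually incur on Mat\'ern kernels when it is run with the exploration parameter that its theory prescribes?}\end{quote}

We start from an idea of Liu, Tan and Xu \cite{LTX}. They consider LinUCB on a finite action set, with reward gaps of order $n^{-1/2}$. The bonus then dominates the rewards, so the algorithm approximately maximizes the variance, and a determinant-growth argument shows that its allocation becomes D-optimal. They interpret this limit as statistical efficiency.

For kernels, the same mechanism produces large regret. Under an evenly spread design, the bonus of GP-UCB has order $\gamma_n/\sqrt n$. When $d>2\nu$ this quantity diverges, so \emph{every fixed objective lies in the small-gap regime}. We show that the algorithm then builds an optimal design and asymptotically ignores the rewards. Table~\ref{tab} compares the resulting bounds with earlier ones.

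\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{p{4.2cm}p{5.1cm}p{5.6cm}}
\toprule
\textbf{Rule}&\textbf{Wang and Zhang \cite{WZ}}&\textbf{This paper}\\
\midrule
Standard, $d\ge2\nu$&Not covered&$n$, for every nonconstant objective\\
Standard, $d<2\nu$&$n^{1/2+\alpha-\alpha^2/2}$ if $\nu>\frac{1+\sqrt5}{4}d$&$n^{1/2+\alpha}$, which is tight\\
Tuned regularization&$n^{(\nu+2d)/(2\nu+2d)}$ for the tuning of \cite{WWR}&The same order for all calibrated rules, including data-dependent ones\\
Polynomial $(\beta_t,\rho_t)$&$n(\beta_n\rho_n/n)^{(1-\alpha)/2}$&$n\min\{1,\beta_n^{1/2}(\rho_n/n)^{(1-\alpha)/2}\}$\\
Inflated Thompson sampling&Not covered&$\min\{n,\gamma_n\sqrt{n\log n}\}$\\
\bottomrule
\end{tabular}
\caption{Regret lower bounds for Mat\'ern kernels, with exploration parameter $\beta_t$ and regularization $\rho_t$. The middle column assumes a uniform confidence bound.}
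\label{tab}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item \textbf{An optimal-design limit and linear regret.} For $d>2\nu$ and every objective $f$, GP-UCB samples uniformly in the limit, and its average regret tends to $\max f-\int f$ (Theorem~\ref{thm:limit} and Corollary~\ref{cor:linear}). This holds even if the radius uses the realized information gain.
\item \textbf{Tight worst-case regret.} For all $d$ and $\nu$, we match the upper bounds of \cite{CG} and \cite{WWR} up to constants (Theorem~\ref{thm:tight}). Any nonconstant function in the RKHS, suitably scaled, is a hard instance.
\item \textbf{Lower bounds without a confidence assumption.} For polynomial schedules, we remove the assumption of \cite{WZ} and strengthen their bound (Theorem~\ref{thm:poly}).
\item \textbf{Thompson sampling and neural tangent kernels.} We give the corresponding lower bound for inflated Thompson sampling (Theorem~\ref{thm:ts}). We also prove linear regret for GP-UCB with ReLU tangent kernels on spheres of every dimension (Corollary~\ref{cor:ntk}).
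\end{itemize}

\subsection{Related Works}

\textbf{Upper bounds and confidence intervals.} Whitehouse, Wu and Ramdas \cite{WWR} obtain regret $\widetilde O(n^{(\nu+2d)/(2\nu+2d)})$ for GP-UCB by letting the regularization grow with $n$. Elimination algorithms attain the minimax rate up to logarithms \cite{LS}. Lattimore \cite{Lat} and Hu and Simchi-Levi \cite{HS} show that the confidence width $\sqrt{\gamma_n}$ is necessary for certain kernels and adaptive designs. These two results address the estimation part of \cite{VSJ} and do not concern the design that GP-UCB generates.

\textbf{Lower bounds.} The closest works are \cite{WZ,Xu}, which both attribute the suboptimality to excessive optimism. As in \cite{WZ}, we bound the posterior variance from below by testing against bump functions, a device also used for minimax bounds \cite{SBC}. Their objective is a single bump, whose height is limited by the RKHS norm. Our objectives vary on the scale of the whole domain, so their gaps can be as large as the bonus.

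\textbf{Greedy designs.} Variance maximization for D-optimal design goes back to Wynn \cite{Wy} and Fedorov \cite{Fe}. The reduction of an optimistic algorithm to it is taken from \cite{LTX}. Their proof needs the estimation error to be negligible relative to the bonus at every action, which the available kernel confidence bounds do not provide. Weakly greedy variance maximization also appears in noise-free quadrature \cite{KH}, and uniform variance reduction by GP-UCB is used in \cite{Wa}. The order of $\gamma_n$ is known \cite{JAT}. We derive its leading constant because the design limit depends on it.

\subsection{Outline of the Paper and Notation}
Section~\ref{sec:pre} gives the model. Section~\ref{sec:main} treats calibrated GP-UCB, Section~\ref{sec:ext} treats other rules and kernels, and Section~\ref{sec:con} concludes. Remaining proofs are in the appendix.

Cubes are open and axis-parallel, and $|Q|$ is the volume of $Q$. We write $\osc(f)=\max f-\min f$, and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. Unnumbered constants $c,C>0$ may change between lines. They may depend on the kernel and on the fixed quantities in each statement, but never on $n$ or $t$.

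\section{Preliminaries}\label{sec:pre}

\subsection{Triangular-Array Kernel Bandits}
Let $\X=[0,1]^d$, $\nu>0$ and $s=\nu+d/2$. The Mat\'ern kernel is
\[
k(x,y)=(2\pi)^{-d}\int S(\omega)e^{i\omega\cdot(x-y)}\,d\omega,\qquad S(\omega)=A(\kappa^2+|\omega|^2)^{-s},
\]
where $\kappa>0$ and $A$ is chosen so that $k(x,x)=1$. The squared norm of its RKHS $\HH$ is the minimum of $(2\pi)^{-d}\int|\widehat g|^2/S$ over extensions $g$ to $\mathbb R^d$. Thus $\HH$ is the Sobolev space $H^s(\X)$ with an equivalent norm.

At round $t\le n$ the learner selects $x_t\in\X$ and observes $y_t=f(x_t)+\eta_t$. Its regret is $\Reg_n=\sum_{t\le n}(\max f-f(x_t))$. The objective and the tuning parameters may depend on $n$, and we suppress this dependence. Let $\mathcal F_t$ be the history through round $t$. The following assumption holds throughout.

\begin{assumption}[Bounded norm and subgaussian noise]\label{ass:basic}
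For fixed $B,R>0$, we have $\|f\|_\HH\le B$ and $\E[e^{u\eta_t}\mid\mathcal F_{t-1},x_t]\le e^{u^2R^2/2}$ for all $u\in\mathbb R$ and all $t$.
\end{assumption}

\subsection{The GP-UCB Algorithm}
The regularization $\rho$ is deterministic and at least a fixed $\underline\rho>0$. We call it \emph{bounded} if it is also at most a constant independent of $n$. The posterior mean $\mu_t$ minimizes $\|g\|_\HH^2+\rho^{-1}\sum_{i<t}(y_i-g(x_i))^2$. The posterior covariance is the reproducing kernel of $\HH$ under the norm $\|\cdot\|_t$ below, so the posterior standard deviation satisfies
\begin{equation}\label{eq:var}
\sigma_t(x)=\sup_{g\ne0}\frac{|g(x)|}{\|g\|_t},\qquad \|g\|_t^2:=\|g\|_\HH^2+\frac1\rho\sum_{i<t}g(x_i)^2 .
\end{equation}
Put $e_t=\mu_t-f$ and $\bar\sigma_t=\max_\X\sigma_t\le1$. With any measurable tie-breaking, GP-UCB selects
\[
x_t\in\argmax_{x\in\X}\bigl\{\mu_t(x)+\sqrt{\beta_t}\,\sigma_t(x)\bigr\}.
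\]
The information gained before round $t$ is
\begin{equation}\label{eq:info}
I_t:=\tfrac12\log\det\bigl(\mathrm{Id}+\rho^{-1}[k(x_i,x_j)]_{i,j<t}\bigr)=\tfrac12\sum_{i<t}\log\bigl(1+\sigma_i^2(x_i)/\rho\bigr),
\end{equation}
and $\gamma_n$ is the maximum of $I_{n+1}$ over all designs. Fix $\delta\in(0,1)$. A rule is \emph{calibrated} if $\beta_t$ is $\mathcal F_{t-1}$-measurable and
\begin{equation}\label{eq:cal}
\sqrt{\beta_t}\ge B+R\sqrt{2\bigl(I_t+\log(1/\delta)\bigr)/\rho}\qquad\text{for }\sqrt n\le t\le n.
\end{equation}
It is \emph{max-calibrated} if \eqref{eq:cal} holds with $\gamma_{t-1}$ in place of $I_t$. The rules of \cite{AY,WWR} use equality in \eqref{eq:cal} at every round. The rule of \cite{CG}, with $\rho=1+2/n$ and $\sqrt{\beta_t}=B+R\sqrt{2(\gamma_{t-1}+1+\log(1/\delta))}$, is max-calibrated. So is the RKHS rule of \cite{Sri} for large $n$.

\subsection{Empirical Sampling Distributions}
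Let $\pi_n$ be the empirical distribution of $x_1,\dots,x_n$, and let $N_t(Q)=\#\{i<t:x_i\in Q\}$. We measure convergence in the Wasserstein distance $W_1$, which metrizes weak convergence on $\X$. The spatial resolution after $t$ rounds is
\[
h_t:=(\rho/t)^{1/(2s)},\qquad\text{so that}\qquad h_t^{-d}=(t/\rho)^\alpha,\qquad \rho h_t^{-d}=t\,h_t^{2\nu}.
\]

\section{Optimal-Design Limit and Regret Analysis of GP-UCB}\label{sec:main}

\subsection{Optimal-Design Limit in the Small-Gap Regime}

\begin{assumption}[Small-gap condition]\label{ass:gap}
As $n\to\infty$, $\osc(f)=o(n^{\alpha-1/2})$.
\end{assumption}

Since $\osc(f)\le2B$, this condition holds automatically when $d>2\nu$.

\begin{theorem}[Optimal-design limit of GP-UCB]\label{thm:limit}
Suppose that Assumption~\ref{ass:gap} holds and that GP-UCB is calibrated with bounded $\rho$. Then
\[
W_1\bigl(\pi_n,\mathrm{Unif}(\X)\bigr)\xrightarrow{\PP}0
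\qquad\text{and}\qquad I_{n+1}/\gamma_n\xrightarrow{\PP}1 .
\]
\end{theorem}

The second limit says that the design asymptotically maximizes the log-determinant \eqref{eq:info}, which is the kernel form of D-optimality.

\subsection{Regret Analysis}
Because $\Reg_n/n=\max f-\int f\,d\pi_n$ and $f$ is continuous, the theorem has the following consequence.

\begin{corollary}[Linear regret on every nonconstant objective]\label{cor:linear}
Let $d>2\nu$, and let GP-UCB be calibrated with bounded $\rho$. For every fixed $f$ with $\|f\|_\HH\le B$,
\[
\frac{\Reg_n}{n}\xrightarrow{\PP}\max_\X f-\int_\X f(x)\,dx .
\]
\end{corollary}

The next theorem covers all dimensions and growing regularization. It is proved in Appendix~\ref{app:tight}.

\begin{theorem}[Tight regret of calibrated GP-UCB]\label{thm:tight}
Fix a nonconstant $g$ with $\|g\|_\HH\le B$. There are $c_0,c\in(0,1]$ such that, for all large $n$ and every calibrated rule, each statement below holds with probability at least $1-\delta$.
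\begin{enumerate}
\item[(a)] Let $\rho$ be bounded, $a_n=\min\{1,\gamma_n/\sqrt n\}$ and $f=c_0a_ng$. Then $\Reg_n\ge c\min\{n,\gamma_n\sqrt n\}$. For a max-calibrated rule, this also holds with $f=a_ng$, and with $f=g$ if $d\ge2\nu$.
\item[(b)] Let $\underline\rho\le\rho\le cn$, $a_n=n^{-\nu/(2\nu+2d)}$ and $f=c_0a_ng$. Then $\Reg_n\ge c\,n^{(\nu+2d)/(2\nu+2d)}$.
\item[(c)] Let $d<2\nu$, let $\rho$ be bounded and let the rule be max-calibrated. For one $C^\infty$ objective that does not depend on $n$, we have $\Reg_n\ge c\,\gamma_n\sqrt n/\log^2n$.
\end{enumerate}
\end{theorem}

For example, with $\nu=5/2$ the algorithm of \cite{CG} has linear regret on every nonconstant objective in each dimension $d\ge5$.

\begin{remark}[Matching upper bounds]
For the rules of \cite{AY,CG,WWR}, optimism gives $\Reg_n\le2\sum_t\sqrt{\beta_t}\sigma_t(x_t)$ with probability $1-\delta$. By \eqref{eq:budget} below, this is at most $C(1+\sqrt{\gamma_n/\rho})\,nh_n^\nu$. The bound has order $\gamma_n\sqrt n$ for bounded $\rho$, and order $n^{(\nu+2d)/(2\nu+2d)}$ for $\rho=n^{d/(2\nu+2d)}$. Since also $\Reg_n\le2Bn$, parts (a) and (b) are tight up to constants.
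\end{remark}

\subsection{Main Steps in the Proof of Theorem~\ref{thm:limit}}
The argument has four steps. We control the prediction error on average, and then show that GP-UCB maximizes the variance up to a constant factor. Next we compute the optimal growth of the determinant. Finally we remove the constant factor. The supporting results are proved in Appendices~\ref{app:error}--\ref{app:approx}.

\subsubsection*{Step 1: Prediction-error control}
Let $z_t$ be the posterior mean computed from the responses $\eta_i$ in place of $y_i$. Put $Z_t=\rho\|z_t\|_t^2$ and $q_t=\sigma_t^2(x_t)/\rho$.

\begin{lemma}[Error energy]\label{lem:error}
For any sampling rule, $\|e_t-z_t\|_t\le\|f\|_\HH$, $Z_t\le\sum_{i<t}\eta_i^2$, and
\[
\E[Z_{t+1}\mid\mathcal F_{t-1},x_t]\le Z_t+R^2q_t-c\,z_t(x_t)^2 .
\]
This remains true if round $t$ uses a deterministic nondecreasing $\rho_t\ge\underline\rho$ in place of $\rho$.
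\end{lemma}

The self-normalized inequality \cite[Corollary 3.5]{AY}, \cite[Theorem 1]{WWR} states that, for constant $\rho$ and with probability at least $1-\delta'$, we have $Z_t\le2R^2(I_t+\log(1/\delta'))$ for all $t$. On that event,
\begin{equation}\label{eq:sn}
\|e_t\|_t\le B+R\sqrt{2\bigl(I_t+\log(1/\delta')\bigr)/\rho}\qquad\text{for all }t.
\end{equation}

\subsubsection*{Step 2: Variance maximization up to a constant}
Let $|g|_Q$ be the Sobolev--Slobodeckij seminorm of order $s$ on $Q$. Its square is superadditive over disjoint cubes. After multiplying it by a fixed constant, we therefore have
\begin{equation}\label{eq:super}
\sum_Q\|g\|_{t,Q}^2\le\|g\|_t^2,\qquad \|g\|_{t,Q}^2:=|g|_Q^2+\frac1\rho\sum_{i<t:\,x_i\in Q}g(x_i)^2,
\end{equation}
for every disjoint family of cubes in $\X$. Given an integer $m$, call a cube of side $r$ \emph{filled} at round $t$ if each of its $m^d$ congruent subcubes $Q'$ has $N_t(Q')\ge\rho r^{-2\nu}$.

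\begin{lemma}[Variance and sample counts]\label{lem:fill}
There are $m$, $C_1\ge1$ and $c_1>0$, depending only on the kernel, such that for every design and every cube $Q\subset\X$ of side $r$:
\begin{enumerate}
\item[(i)] If $Q$ is filled, then $\sup_Q|g|\le C_1r^\nu\|g\|_{t,Q}$ for all $g\in\HH$. In particular $\sup_Q\sigma_t\le C_1r^\nu$.
\item[(ii)] If $\sup_Q\sigma_t\le c_1r^\nu$, then $Q$ is filled.
\item[(iii)] $\bar\sigma_t\ge c(1+I_t)^{-\nu/d}$.
\end{enumerate}
\end{lemma}

A calibrated radius may leave no slack, so the error can cancel the bonus at a given point. It cannot cancel the bonus throughout a poorly sampled cube, because such a cube supports two independent directions of uncertainty. This yields the following reduction.

\begin{proposition}[Weak variance maximization]\label{prop:weak}
There is $c_2\in(0,1]$, depending only on the kernel, with the following property. If $\|e_t\|_t\le(1+c_2)\sqrt{\beta_t}$, then for every cube $D\subset\X$ of side at least $1/2$, GP-UCB satisfies
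\[
c_2\sup_D\sigma_t\le3\sigma_t(x_t)+\bigl(\max_\X f-\inf_Df\bigr)/\sqrt{\beta_t}.
\]
\end{proposition}

\subsubsection*{Step 3: Optimal determinant growth}
Define
\[
\Gamma:=(2\pi)^{-d}\int\log(1+A|\omega|^{-2s})\,d\omega,\qquad
\psi(\tau):=(2\pi)^{-d}\int\frac{d\omega}{|\omega|^{2s}/A+\tau}=\alpha\Gamma\tau^{\alpha-1}.
\]
The last identity follows by differentiating $(2\pi)^{-d}\int\log(1+\tau A|\omega|^{-2s})\,d\omega=\Gamma\tau^\alpha$. A \emph{cutoff} for a cube $Q\subset\X$ is a nonzero $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$.

\begin{proposition}[Sharp information and variance bounds]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] We always have $\gamma_n\le C(n/\rho)^\alpha$. As $n/\rho\to\infty$, we have $c(n/\rho)^\alpha\le2\gamma_n\le(1+o(1))\Gamma(n/\rho)^\alpha$.
\item[(ii)] Fix a cutoff $\chi$ for $Q$. As $\tau\to\infty$, uniformly over designs with $N_t(Q)\le\rho\tau$,
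\[
\|\chi\sigma_t\|_2^2/\|\chi\|_2^2\ge(1-o(1))\,\psi\bigl(\tau/\|\chi\|_2^2\bigr).
\]
\end{enumerate}
\end{proposition}

Part (ii) replaces the arithmetic--geometric mean step of \cite{LTX}. Since $q_i\le1/\underline\rho$, part (i) and \eqref{eq:info} give, for every design,
\begin{equation}\label{eq:budget}
\sum_{i\le t}\sigma_i^2(x_i)\le C\rho\gamma_t\le Ct\,h_t^{2\nu}.
\end{equation}

\subsubsection*{Step 4: Removing the constant factor}
\begin{lemma}[Approximate variance maximization]\label{lem:approx}
Under the assumptions of Theorem~\ref{thm:limit}, fix $\varepsilon\in(0,1)$ and a cutoff $\chi$. Then $\max_{\varepsilon n\le t\le n}\bar\sigma_t\xrightarrow{\PP}0$, and there are $\xi_t\ge0$ with
\[
\sigma_t(x_t)+\xi_t\ge\frac{\|\chi\sigma_t\|_2}{\|\chi\|_2}\quad(\varepsilon n\le t\le n),\qquad \sum_{\varepsilon n\le t\le n}\xi_t^2=o_\PP(n^\alpha).
\]
\end{lemma}

We can now prove the theorem. If some cube were undersampled, the determinant would grow faster than any design allows.

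\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Fix a cube $Q\subset\X$ and $\zeta,\varepsilon\in(0,1/4)$. Choose a cutoff $\chi$ for $Q$ with $\|\chi\|_2^2\ge(1-\zeta)|Q|$, and a cutoff $\chi'$ for $(0,1)^d$ with $\|\chi'\|_2^2\ge1-\varepsilon$. Let $\xi_t$ be the larger of the two errors that Lemma~\ref{lem:approx} gives for these cutoffs. Write $L_n=\rho\Gamma(n/\rho)^\alpha$.

The variances tend to zero uniformly over $t\ge\varepsilon n$. Hence \eqref{eq:info}, Proposition~\ref{prop:sharp}(i) and the triangle inequality in $\ell^2$ give
\begin{equation}\label{eq:up}
\sum_{\varepsilon n\le t\le n}(\sigma_t(x_t)+\xi_t)^2\le2\rho I_{n+1}+o_\PP(L_n)\le(1+o_\PP(1))L_n .
\end{equation}
Proposition~\ref{prop:sharp}(ii), applied to $\chi'$ with $\tau=t/\rho$, gives
\begin{equation}\label{eq:low}
(\sigma_t(x_t)+\xi_t)^2\ge(1-o(1))(1-\varepsilon)^{1-\alpha}\psi(t/\rho),\qquad \varepsilon n\le t\le n.
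\end{equation}
Moreover, $\sum_{an\le t\le bn}\psi(t/\rho)\sim(b^\alpha-a^\alpha)L_n$ for $0<a<b\le1$. Summing \eqref{eq:low}, comparing with \eqref{eq:up} and letting $\varepsilon\downarrow0$ shows that $2\rho I_{n+1}/L_n\xrightarrow{\PP}1$. Since $2\rho I_{n+1}\le2\rho\gamma_n\le(1+o(1))L_n$, the second limit follows.

Now consider the event $\pi_n(Q)\le(1-4\zeta)|Q|$. On it, $N_t(Q)\le(1-3\zeta)|Q|t\le(1-2\zeta)\|\chi\|_2^2\,t$ for all $t\ge(1-\zeta)n$. For these rounds, Proposition~\ref{prop:sharp}(ii) applied to $\chi$ improves the factor $(1-\varepsilon)^{1-\alpha}$ in \eqref{eq:low} to $(1-2\zeta)^{\alpha-1}$. The left side of \eqref{eq:up} is then at least $(1-o(1))L_n$ times
\[
(1-\varepsilon)^{1-\alpha}\bigl((1-\zeta)^\alpha-\varepsilon^\alpha\bigr)+(1-2\zeta)^{\alpha-1}\bigl(1-(1-\zeta)^\alpha\bigr).
\]
This number exceeds $1$ for small $\varepsilon$, so the probability of the event tends to zero.

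Thus $\pi_n(Q)\ge|Q|-o_\PP(1)$ for every cube. The volumes of the cubes of a finite grid sum to one, so $\pi_n(Q)\xrightarrow{\PP}|Q|$ for each of them. Refining the grid proves the first limit.
\end{proof}

\section{Regret Analysis of Other Rules and Kernels}\label{sec:ext}

\subsection{Polynomial Schedules, Thompson Sampling and Tangent Kernels}
We first drop calibration. Round $t$ now uses a regularization $\rho_t$, which replaces $\rho$ in every quantity indexed by $t$.

\begin{assumption}[Polynomial schedules]\label{ass:poly}
The sequences $\beta_t\ge1$ and $\rho_t\ge\underline\rho$ are deterministic and nondecreasing, and
\[
\beta_t\asymp t^{\theta_1}(\log2t)^{\theta_3},\qquad\rho_t\asymp t^{\theta_2}(\log2t)^{\theta_4},
\]
with constants independent of $n$. The exponents are nonnegative, $\theta_2<1$, and either $\theta_1+\theta_2>0$ or $\theta_3+\theta_4>1$.
\end{assumption}

This includes every schedule of \cite{WZ} for which $\beta_t\rho_t$ grows polynomially.

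\begin{theorem}[Lower bound without a confidence assumption]\label{thm:poly}
Suppose that Assumption~\ref{ass:poly} holds and that the noise is i.i.d.\ with a fixed law whose support contains $0$, such as a Gaussian law. Fix a nonconstant $g$ with $\|g\|_\HH\le\min\{B,1/4\}$. Let $a_n=\min\{1,\sqrt{\beta_n}\,h_n^\nu\}$ and $f=a_ng$. Then, for all large $n$, GP-UCB satisfies
\[
\E\Reg_n\ge c\,na_n\asymp\min\bigl\{n,\sqrt{n\beta_n\rho_n\gamma_n}\bigr\}.
\]
\end{theorem}

In particular, when $d\ge2\nu$, multiplying the standard radius by a small constant does not restore sublinear expected regret.

Next consider GP-TS \cite{CG}. It maximizes $\mu_t+\sqrt{\beta_t}V_t$, where, given the past, $V_t$ is a centered Gaussian field with the posterior covariance. We allow maximization over $\X$ or over a grid of mesh $o(h_t)$.

\begin{theorem}[Inflated Thompson sampling]\label{thm:ts}
Let $\beta_t$ be max-calibrated with bounded constant $\rho$. Fix a nonconstant $g$ with $\|g\|_\HH\le B$, and let $f=\min\{1,\gamma_n\sqrt{(\log n)/n}\}\,g$. Then, for all large $n$, GP-TS satisfies
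\[
\E\Reg_n\ge c\min\bigl\{n,\gamma_n\sqrt{n\log n}\bigr\}.
\]
\end{theorem}

The second term has the order of the upper bound in \cite{CG}, including its logarithm. When $d\ge2\nu$, we have $f=g$ for large $n$, so the regret is linear on every nonconstant objective.

\begin{corollary}[Kernels on the sphere]\label{cor:ntk}
Let $k$ be a kernel on $\mathbb S^d$ with $k(x,x)=1$ whose RKHS is $H^{\nu+d/2}(\mathbb S^d)$ with an equivalent norm, and let $d\ge2\nu>0$. For every nonconstant $f$ with $\|f\|_\HH\le B$ and all large $n$, max-calibrated GP-UCB with bounded $\rho$ has $\Reg_n\ge cn$ with probability at least $1-\delta$.
\end{corollary}

The Laplace kernel and the tangent kernels of ReLU networks with biases have this RKHS with $\nu=1/2$ \cite{Ge,CX}. The corollary therefore applies to them in every dimension. It concerns the kernel algorithm, and we make no claim about finite networks. Theorem~\ref{thm:ts} and Corollary~\ref{cor:ntk} are proved in Appendix~\ref{app:ts}.

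\subsection{Proof of Theorem~\ref{thm:poly}}
Without a confidence bound, the algorithm may abandon a region because its estimate there is too low. We show that each abandoned cube uses up error energy, so that the total abandoned volume is small.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\emph{Blocks.} For $1\le j\le j_n:=\lfloor\log_2n\rfloor$, let $T_j=\{2^{j-1}+1,\dots,2^j\}$ and $H_j=\min_{i\le j}h_{2^i}$. Then $h_t\asymp H_j$ on $T_j$. For a given design, $q_t$ is nonincreasing in the regularization. Applying \eqref{eq:budget} with the constant value $\rho_{2^{j-1}}$ therefore gives $\sum_{t\in T_j}q_t\le CH_j^{-d}$. It follows that the average of $\sigma_t^2(x_t)$ over $T_j$ is at most $CH_j^{2\nu}$. Since $\theta_2<1$, it also follows that $\sum_{t\le2^j}q_t\le CH_j^{-d}$.

\emph{A good event.} Fix $\varepsilon\in(0,1/3)$ and a large integer $j_0$, both independent of $n$. The event $\mathcal B=\{\sum_{i\le2^{j_0}}\eta_i^2\le\underline\rho/16\}$ has positive probability. On $\mathcal B$, Lemma~\ref{lem:error} gives $Z_t\le\underline\rho/16$, and hence $\|z_t\|_t\le1/4$, for $t\le2^{j_0}+1$. Summing the recursion of that lemma from there gives, for $j>j_0$,
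\[
\max_{t\in T_j}\E[Z_t\mid\mathcal B]+\E\Bigl[\sum_{t\in T_j}z_t(x_t)^2\Bigm|\mathcal B\Bigr]\le CH_j^{-d}.
\]
For $t\in T_j$ put $Y_t=\bigl(H_j^d\|z_t\|_t^2+H_j^{-2\nu}z_t(x_t)^2\bigr)/\beta_t$, and let $\bar Y_j$ be its average over $T_j$. Then $\E[\bar Y_j\mid\mathcal B]\le C/(\beta_{2^j}\rho_{2^j})$, which is summable in $j$ by Assumption~\ref{ass:poly}. For large $j_0$, Markov's inequality shows that the event
\[
\mathcal B\cap\Bigl\{\sum_{j_0<j\le j_n}\bar Y_j\le\varepsilon\Bigr\}
\]
has probability at least $\PP(\mathcal B)/2$. We work on this event. By Markov's inequality within each block, for $j\ge j_0$ there is $t_j\in T_j$ with $\sigma_{t_j}(x_{t_j})\le CH_j^\nu$ and, if $j>j_0$, with $Y_{t_j}\le3\bar Y_j\le1$.

\emph{The selection rule.} Lemma~\ref{lem:error} gives $|e_t-z_t|\le\sigma_t/4$. Comparing the indices of $x$ and $x_t$, and using $\beta_t\ge1$, we obtain
\[
\tfrac34\sigma_t(x)\le\tfrac54\sigma_t(x_t)+\bigl(\osc(f)+|z_t(x_t)|+|z_t(x)|\bigr)/\sqrt{\beta_t}.
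\]
The sequence $\sqrt{\beta_t}h_t^\nu$ is comparable to an eventually monotone one, so $\osc(f)\le a_n\le C\sqrt{\beta_t}h_t^\nu$ for all $t\le n$. Hence there is $K$, independent of $j_0$ and $\varepsilon$, such that for $j>j_0$,
\begin{equation}\label{eq:impl}
|z_{t_j}(x)|\le\sqrt{\beta_{t_j}}H_j^\nu\quad\Longrightarrow\quad\sigma_{t_j}(x)\le KH_j^\nu .
\end{equation}
For $j=j_0$ the conclusion holds at every $x$, because $|z_t|\le\sigma_t/4$ in that block.

\emph{Propagation.} Let $r_j$ be the least integer power of two with $c_1r_j^\nu\ge KH_j^\nu$. These lengths are nonincreasing, comparable to $H_j$, and at most $1$ for $j\ge j_0$ when $j_0$ is large. Let $G_j$ be the union of the dyadic cubes of side $r_j$ that are filled at round $t_j$. Lemma~\ref{lem:fill}(ii) gives $|G_{j_0}|=1$.

Let $j>j_0$ and let $Q$ be one of the cubes of $G_{j-1}$. By Lemma~\ref{lem:fill}(i) and $\rho_{t_j}\le C\rho_{t_{j-1}}$,
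\[
\sup_Q|z_{t_j}|\le C_1r_{j-1}^\nu\|z_{t_j}\|_{t_{j-1},Q}\le CH_j^\nu\|z_{t_j}\|_{t_j,Q}.
\]
Unless $\|z_{t_j}\|_{t_j,Q}^2>c\beta_{t_j}$, implication \eqref{eq:impl} and Lemma~\ref{lem:fill}(ii) show that all dyadic subcubes of $Q$ of side $r_j$ lie in $G_j$. By \eqref{eq:super}, there are at most $C\|z_{t_j}\|_{t_j}^2/\beta_{t_j}$ exceptional cubes. Their total volume is at most $CY_{t_j}$. Summing over $j$ gives $|G_{j_n}|\ge1-C\varepsilon$, where $C$ is independent of $j_0$ and $\varepsilon$.

\emph{Regret.} Fix a dyadic cube $Q_g$ on which $g\le\max g-\osc(g)/2$, and take $\varepsilon$ with $C\varepsilon\le|Q_g|/2$. For large $n$, filled cubes of side $r_{j_n}$ then cover at least half of $Q_g$. They contain at least $\rho_{t_{j_n}}r_{j_n}^{-2s}\ge cn$ samples per unit volume, and each sample costs at least $a_n\osc(g)/2$. Hence $\Reg_n\ge cna_n$ with probability at least $\PP(\mathcal B)/2$.
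\end{proof}

\section{Conclusion}\label{sec:con}
For Mat\'ern kernels, the standard regret bound of GP-UCB is tight. When $d>2\nu$, the algorithm builds an optimal design whatever the objective is, and its average regret converges to that of random search. Larger regularization improves the exponent only to $(\nu+2d)/(2\nu+2d)$. Our results do not decide whether an uncalibrated rule with polylogarithmic $\beta_t\rho_t$ attains the minimax rate up to logarithms, because Theorem~\ref{thm:poly} then gives at most a logarithmic separation.

\appendix
\section{Proofs of the Main Technical Results}

\subsection{Proof of Lemma~\ref{lem:error}}\label{app:error}
This is the classical least-squares recursion \cite{LW}. Put $k_x=k(x,\cdot)$,
\[
U_t=\rho_t\mathrm{Id}+\sum_{i<t}k_{x_i}\otimes k_{x_i},\qquad \Xi_t=\sum_{i<t}\eta_ik_{x_i}.
\]
Then $\rho_t\|g\|_t^2=\langle g,U_tg\rangle_\HH$, $z_t=U_t^{-1}\Xi_t$ and $e_t-z_t=-\rho_tU_t^{-1}f$. Hence $\|e_t-z_t\|_t^2=\rho_t\langle f,U_t^{-1}f\rangle_\HH\le\|f\|_\HH^2$.

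Next, $Z_t=\langle\Xi_t,U_t^{-1}\Xi_t\rangle_\HH$ and $q_t=\langle k_{x_t},U_t^{-1}k_{x_t}\rangle_\HH$. Since $U_{t+1}\succeq U_t+k_{x_t}\otimes k_{x_t}$, the Sherman--Morrison formula gives
\[
Z_{t+1}\le Z_t+\eta_t^2-\frac{(\eta_t-z_t(x_t))^2}{1+q_t}.
\]
Both remaining claims follow, because $q_t\le1/\underline\rho$ and $\eta_t$ has conditional mean zero and variance at most $R^2$. \qed

\subsection{Proof of Lemma~\ref{lem:fill}}
\emph{Part (i).} We use a norming-set argument, as in \cite{NWW}. The Bramble--Hilbert lemma for real orders \cite{DS}, Sobolev embedding and scaling give a polynomial $P$ of degree less than $s$ with $\sup_Q|g-P|\le Cr^\nu|g|_Q$. All such polynomials satisfy $\sup_Q|\nabla P|\le Cr^{-1}\sup_Q|P|$. For a large fixed $m$, any choice of one point $p_l$ in each subcube therefore has $\sup_Q|P|\le2\max_l|P(p_l)|$. Consequently,
\[
\sup_Q|g|\le3\sup_Q|g-P|+2\max_l|g(p_l)|.
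\]
Let $p_l$ minimize $|g|$ among the samples in its subcube. Since $Q$ is filled, $g(p_l)^2\le r^{2\nu}\|g\|_{t,Q}^2$. This proves (i).

\emph{Bump functions.} Fix $\varphi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\varphi\le1$ and $\varphi=1$ near the origin. For a cube with center $p_Q$ and side $r$, put $\varphi_Q(x)=\varphi((x-p_Q)/r)$. For disjoint cubes of common side $r\le1$,
\begin{equation}\label{eq:bump}
\Bigl\|\sum_Qu_Q\varphi_Q\Bigr\|_\HH^2\le C_2r^{-2\nu}\sum_Qu_Q^2 .
\end{equation}
Indeed, the squared $H^l(\mathbb R^d)$ norm of the sum is at most $Cr^{d-2l}\sum u_Q^2$ for $l=0$ and $l=\lceil s\rceil$. H\"older's inequality in frequency extends this to $l=s$.

\emph{Part (ii).} For each subcube $Q'$, equations \eqref{eq:var} and \eqref{eq:bump} give
\[
c_1^{-2}r^{-2\nu}\le\sigma_t(p_{Q'})^{-2}\le\|\varphi_{Q'}\|_t^2\le C_2m^{2\nu}r^{-2\nu}+N_t(Q')/\rho .
\]
Take $c_1^{-2}=C_2m^{2\nu}+1$.

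\emph{Part (iii).} Let $M=\lfloor(2C_2\bar\sigma_t^2)^{-1/(2\nu)}\rfloor$. If $M=0$, then $\bar\sigma_t\ge c$ and we are done. Otherwise divide $\X$ into $M^d$ cubes. Each has $\|\varphi_Q\|_t^2\ge\bar\sigma_t^{-2}\ge2C_2M^{2\nu}$, so $\rho^{-1}\sum_{i<t}\varphi_Q(x_i)^2\ge C_2M^{2\nu}$. The supports are disjoint, so \eqref{eq:bump} gives $\rho^{-1}\sum_{i<t}g(x_i)^2\ge\|g\|_\HH^2$ on the span of the bumps. By the min--max principle, the Gram matrix has at least $M^d$ eigenvalues of size at least $\rho$. Thus $I_t\ge\frac12M^d\log2\ge c\bar\sigma_t^{-d/\nu}$. \qed

\subsection{Proof of Proposition~\ref{prop:weak}}
Write $\bar\sigma=\sup_D\sigma_t$, and let $\ell$ be the side of $D$. Let $M$ be the least positive integer for which $r=\ell/M$ satisfies $C_1r^\nu<\bar\sigma$. Then $C_1(2r)^\nu\ge\bar\sigma$. This follows from minimality if $M\ge2$, and from $2\ell\ge1$ if $M=1$.

By Lemma~\ref{lem:fill}(i) and continuity, the $M^d$ cubes of side $r$ in $D$ cannot all be filled. Some cube of side $r/m$ therefore contains fewer than $\rho r^{-2\nu}$ samples. Choose two disjoint cubes of side $r/(2m)$ inside it, with bumps $\varphi_1,\varphi_2$.

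Let $v\in\HH$ have $\|v\|_t\le1$. Choose $w=u_1\varphi_1+u_2\varphi_2$ with $\max\{|u_1|,|u_2|\}=1$ and with $w$ orthogonal to $v$ in the inner product of $\|\cdot\|_t$. Then $\|w\|_t^2\le Cr^{-2\nu}$, and $|w(p)|=1$ at one of the two centers $p$. Bessel's inequality for the evaluation functional at $p$ gives
\[
\sigma_t(p)^2\ge v(p)^2+\|w\|_t^{-2}\ge v(p)^2+c\bar\sigma^2 .
\]
Since $\sigma_t(p)+|v(p)|\le2\bar\sigma$, we get $\sigma_t(p)-|v(p)|\ge2c_2\bar\sigma$ for some $c_2\in(0,1]$ depending only on the kernel.

Apply this with $v=e_t/((1+c_2)\sqrt{\beta_t})$. The index of $p$ is at least
\[
f(p)+\sqrt{\beta_t}\bigl(\sigma_t(p)-(1+c_2)|v(p)|\bigr)\ge\inf_Df+c_2\sqrt{\beta_t}\,\bar\sigma .
\]
The index of $x_t$ is at most $\max f+3\sqrt{\beta_t}\sigma_t(x_t)$. Comparing the two proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
\emph{Part (i).} Write $k(x,y)=k_0(x-y)$ and $\tau=n/\rho$, and fix $L\in(1,2)$. Poisson summation gives
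\[
k_L(u):=\sum_{j\in\mathbb Z^d}k_0(u+Lj)=L^{-d}\sum_{j\in\mathbb Z^d}S(2\pi j/L)e^{2\pi ij\cdot u/L}.
\]
Away from the origin, $k_0$ is smooth with exponentially decaying derivatives. Hence $k_0-k_L$ is smooth on $(-L,L)^d$. Multiply it by an even function in $C_c^\infty((-L,L)^d)$ that equals one on $[-1,1]^d$, and expand the product with period $4$. This gives $k_0(u)-k_L(u)=\sum_jb_je^{\pi ij\cdot u/2}$ on $[-1,1]^d$, with real coefficients that decay faster than any power.

Replacing $b_j$ by $|b_j|$ increases every Gram matrix in the semidefinite order. Any Gram matrix of $n$ points is therefore dominated by $\sum_l\lambda_l\phi_l\phi_l^*$, where $\phi_l\in\mathbb C^n$ has squared length $n$ and the weights $\lambda_l$ are the numbers $L^{-d}S(2\pi j/L)$ and $|b_j|$. By the matrix determinant lemma, the $l$th term adds at most $\log(1+\tau\lambda_l)$ to the log-determinant. Thus
\[
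2\gamma_n\le\sum_j\log\bigl(1+\tau L^{-d}S(2\pi j/L)\bigr)+\sum_j\log(1+\tau|b_j|).
\]
Since $S$ is radially decreasing, comparison with an integral shows that the first sum is asymptotic to $L^{d(1-\alpha)}\Gamma\tau^\alpha$. The second is at most $C\sum_j(\tau|b_j|)^{\alpha/2}=O(\tau^{\alpha/2})$. Letting $L\downarrow1$ proves the asymptotic upper bound. For bounded $\tau$, the trace bound $2\gamma_n\le\tau$ suffices.

For the lower bound, use the design that always maximizes $\sigma_t$. By \eqref{eq:budget}, which uses only the upper bound, it has $\bar\sigma_n\le Ch_n^\nu$. Lemma~\ref{lem:fill}(iii) then gives $1+\gamma_n\ge c\tau^\alpha$.

\emph{Part (ii).} This is a local, fixed-design analogue of the learning-curve bound in \cite{OV}. Let $(g_l)$ be an orthonormal basis for $\|\cdot\|_t$, so that $\sigma_t^2=\sum_lg_l^2$. Plancherel's identity gives
\[
\|\chi\sigma_t\|_2^2=(2\pi)^{-d}\int\sum_l|\widehat{\chi g_l}(\omega)|^2\,d\omega .
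\]
In the complexification of $\HH$, consider $u_\omega(x)=\chi(x)e^{i\omega\cdot x}$. It satisfies $\widehat{\chi u_\omega}(\omega)=\|\chi\|_2^2$. Expanding $u_\omega$ in the basis and applying Cauchy--Schwarz gives $\sum_l|\widehat{\chi g_l}(\omega)|^2\ge\|\chi\|_2^4/\|u_\omega\|_t^2$. Moreover,
\[
\|u_\omega\|_t^2\le F(\omega)+\tau,\qquad F(\omega):=(2\pi)^{-d}\int\frac{|\widehat\chi(\omega')|^2}{S(\omega+\omega')}\,d\omega'.
\]
By dominated convergence, $F(\omega)\sim\|\chi\|_2^2|\omega|^{2s}/A$ as $|\omega|\to\infty$. We have obtained the design-independent bound
\[
\|\chi\sigma_t\|_2^2\ge(2\pi)^{-d}\int\frac{\|\chi\|_2^4}{F(\omega)+\tau}\,d\omega .
\]
Rescaling $\omega$ by $\tau^{1/(2s)}$ and applying Fatou's lemma proves (ii). \qed

\subsection{Proof of Lemma~\ref{lem:approx}}\label{app:approx}
Work on the event \eqref{eq:sn} with $\delta'=1/\log n$, whose probability tends to one. The Gram matrix has trace $t-1$, so $I_t\ge\frac12\log(1+(t-1)/\rho)\ge c\log n$ for $t\ge\sqrt n$. Calibration gives $\beta_t\ge c(1+I_t)$. For large $n$ and $\sqrt n\le t\le n$, it follows that
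\[
\|e_t\|_t\le\sqrt{\beta_t}+C\sqrt{\log\log n}\le(1+c_2)\sqrt{\beta_t},\qquad\|e_t\|_t^2\le Cn^\alpha .
\]
Lemma~\ref{lem:fill}(iii) gives $\sqrt{\beta_t}\,\bar\sigma_t\ge c(1+I_t)^{1/2-\nu/d}$. If $d>2\nu$, the right side tends to infinity. If $d\le2\nu$, it is at least $cn^{\alpha(1/2-\nu/d)}=cn^{\alpha-1/2}$. In both cases $\osc(f)=o(\sqrt{\beta_t}\,\bar\sigma_t)$, uniformly in these rounds.

Proposition~\ref{prop:weak} with $D=(0,1)^d$ therefore gives $\bar\sigma_t\le C\sigma_t(x_t)$ for $t\ge\sqrt n$. Since $\bar\sigma_t$ is nonincreasing, \eqref{eq:budget} yields, for $t\ge2\sqrt n$,
\[
\tfrac t2\bar\sigma_t^2\le\sum_{t/2<i\le t}\bar\sigma_i^2\le Ct\,h_t^{2\nu}.
\]
So $\bar\sigma_t\le Ch_t^\nu$, which proves the first claim. By Lemma~\ref{lem:fill}(iii), it also implies $\beta_t\ge ct^\alpha$.

By Lemma~\ref{lem:fill}(ii), all cubes of some grid of side $r\asymp h_t$ are filled. Part (i) of that lemma and \eqref{eq:super} give, for $t\ge\varepsilon n$,
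\[
\|e_t\|_2^2\le C_1^2r^{d+2\nu}\|e_t\|_t^2\le Cn^{\alpha-1}.
\]
The selection rule implies $\sigma_t(x)\le\sigma_t(x_t)+(\osc(f)+|e_t(x_t)|+|e_t(x)|)/\sqrt{\beta_t}$ for every $x$. Taking $L^2$ norms under the density $\chi^2/\|\chi\|_2^2$ gives the required inequality, with
\[
\xi_t=\bigl(\osc(f)+|e_t(x_t)|+\|e_t\|_2/\|\chi\|_2\bigr)/\sqrt{\beta_t}.
\]
Finally, Lemma~\ref{lem:error} and \eqref{eq:budget} give $\E\sum_{t\le n}e_t(x_t)^2\le Cn^\alpha$. Hence
\[
\sum_{\varepsilon n\le t\le n}\xi_t^2\le Cn^{-\alpha}\bigl(n\osc(f)^2+O_\PP(n^\alpha)\bigr)=o_\PP(n^\alpha),
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
Work on the event \eqref{eq:sn} with $\delta'=\delta$. By \eqref{eq:budget}, some $t\in(n/2,n]$ has $\sigma_t(x_t)\le Ch_n^\nu$. At this round Proposition~\ref{prop:weak} gives
\begin{equation}\label{eq:key}
c_2\sup_D\sigma_t\le Ch_n^\nu+\bigl(\max f-\inf_Df\bigr)/\sqrt{\beta_t}.
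\end{equation}
If $\sup_D\sigma_t\le Ch_n^\nu$, then Lemma~\ref{lem:fill}(ii) shows that all cubes in $D$ of some dyadic side $r\asymp h_n$ are filled. They contain at least $\rho r^{-2s}\ge cn$ samples per unit volume.

\emph{Parts (a) and (b).} Take $D=(0,1)^d$, and fix a dyadic cube $Q_g$ on which $g\le\max g-\osc(g)/2$. It suffices to prove $\bar\sigma_t\le Ch_n^\nu$. Indeed, once $\rho/n$ is small enough, $Q_g$ then contains $cn$ samples, each of regret at least $ca_n$.

Put $J=1+I_t$, so that $1\le J\le C(n/\rho)^\alpha$. Calibration and Lemma~\ref{lem:fill}(iii) give
\[
\sqrt{\beta_t}\,\bar\sigma_t\ge c\bigl(1+\sqrt{J/\rho}\bigr)J^{-\nu/d}.
\]
In (a), the right side is at least $cJ^{1/2-\nu/d}\ge c\min\{1,n^{\alpha-1/2}\}\ge ca_n$. In (b), we use $\rho\le CnJ^{-1/\alpha}$ and $1/(2\alpha)=\nu/d+1/2$. The right side is then at least
\[
c\bigl(J^{-\nu/d}+J/\sqrt n\bigr)\ge c\,n^{-\nu/(2\nu+2d)}=ca_n ,
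\]
as one sees by comparing $J$ with $n^{d/(2\nu+2d)}$. For small $c_0$, the last term of \eqref{eq:key} is thus at most $c_2\bar\sigma_t/2$. Absorbing it gives $\bar\sigma_t\le Ch_n^\nu$.

For a max-calibrated rule with bounded $\rho$, Proposition~\ref{prop:sharp}(i) gives $\sqrt{\beta_t}h_n^\nu\ge cn^{\alpha-1/2}$. The last term of \eqref{eq:key} is then $O(h_n^\nu)$ whenever its numerator is $O(n^{\alpha-1/2})$. This covers $f=a_ng$, and also $f=g$ when $d\ge2\nu$.

\emph{Part (c).} Let $\phi(u)=\exp(-1/(u-\frac12))$ for $u>\frac12$, and $\phi(u)=0$ otherwise. Let $f(x)=-c\,\phi(x^{(1)})$, where $x^{(1)}$ is the first coordinate and $c$ is small enough that $\|f\|_\HH\le B$. Put $\Lambda=(\frac12-\alpha)\log n$ and $D=(0,\frac12+\frac1\Lambda)^d$.

The gaps on $D$ are $O(e^{-\Lambda})=O(n^{\alpha-1/2})$, so the previous paragraph gives $\sup_D\sigma_t\le Ch_n^\nu$. The part of $D$ with $x^{(1)}>\frac12+\frac1{\Lambda+1}$ is a slab of width $1/(\Lambda(\Lambda+1))$, which is much larger than $h_n$. It therefore contains $cn/\log^2n$ samples. Each has regret at least $cn^{\alpha-1/2}$. \qed

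\subsection{Proofs of Theorem~\ref{thm:ts} and Corollary~\ref{cor:ntk}}\label{app:ts}
\begin{proof}[Proof of Theorem~\ref{thm:ts}]
Let $Q_g$ be as above. Take a large constant $K$ and a dyadic length $r\in[Kh_n,2Kh_n)$. Until the last paragraph, the constants $c,C$ do not depend on $K$, provided that $n$ is large. For $n/2<t\le n$ define the $\mathcal F_{t-1}$-measurable event
\[
\mathcal A_t=\bigl\{\|e_t\|_t\le\sqrt{\beta_t},\ N_t(Q_g)\le\tfrac12|Q_g|\rho r^{-2s}\bigr\},
\]
and condition on a history in $\mathcal A_t$.

At least $\frac12|Q_g|r^{-d}$ dyadic cubes $Q_l\subset Q_g$ of side $r$ contain at most $\rho r^{-2\nu}$ samples. In each, choose a point $p_l$ available to the algorithm with $\varphi_{Q_l}(p_l)=1$. Testing the difference of two evaluations against $\varphi_{Q_l}$ gives, for $l\ne l'$,
\[
\operatorname{Var}\bigl(V_t(p_l)-V_t(p_{l'})\bigr)\ge\|\varphi_{Q_l}\|_t^{-2}\ge cr^{2\nu}.
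\]
By Sudakov's minoration, $X=\max_l|V_t(p_l)|$ has $\E X\ge cr^\nu\sqrt{\log n}$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}X\le\max_l\operatorname{Var}V_t(p_l)\le\frac\pi2(\E X)^2$. The Paley--Zygmund inequality and symmetry then give $\PP(\max_lV_t(p_l)\ge\E X/2)\ge1/22$.

The shift $v=e_t/\sqrt{\beta_t}$ has Cameron--Martin norm $\|v\|_t\le1$. The Cameron--Martin formula and Cauchy--Schwarz give $\PP(V_t\in E)^2\le e\,\PP(V_t+v\in E)$ for every measurable $E$. Hence
\[
\PP\Bigl(\max_l(V_t+v)(p_l)\ge cr^\nu\sqrt{\log n}\Bigr)\ge2\lambda,\qquad\lambda:=\frac1{968e}.
\]

Testing \eqref{eq:var} with $k_x$ shows that $\sigma_t^2\ge(1+n/\rho)^{-1}$. The field $V_t/\sigma_t$ has unit variance, and its canonical metric is therefore at most $C\sqrt n\,\|k_x-k_y\|_\HH\le C\sqrt n\,|x-y|^{\min\{\nu,1\}/2}$. By Dudley's entropy bound and Markov's inequality, with probability at least $1-\lambda$ we have $|V_t+v|\le C\sqrt{\log n}\,\sigma_t$ everywhere.

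Max-calibration gives $\osc(f)/\sqrt{\beta_t}\le Ch_n^\nu\sqrt{\log n}$. Since $x_t$ maximizes $f+\sqrt{\beta_t}(V_t+v)$, with conditional probability at least $\lambda$ we have
\[
\sigma_t(x_t)\ge cr^\nu-Ch_n^\nu\ge c'K^\nu h_n^\nu
\]
for large $K$. Taking expectations in \eqref{eq:budget} gives $\sum_{n/2<t\le n}\PP(\mathcal A_t)\le CK^{-2\nu}n$.

Now fix $K$ so large that some such $t$ has $\PP(\mathcal A_t)\le(1-\delta)/2$. By \eqref{eq:sn}, with probability at least $(1-\delta)/2$ we then have $N_t(Q_g)>\frac12|Q_g|\rho r^{-2s}\ge cn$. Each of these samples has regret at least $\osc(f)/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ntk}]
Project the $2d+2$ faces of $[-1,1]^{d+1}$ radially onto $\mathbb S^d$, and parametrize each by $[0,1]^d$. Each parametrization extends to a smooth chart on a neighborhood. By norm equivalence, \eqref{eq:super} and \eqref{eq:bump} hold for the cubes of any one face. Apart from $k(x,x)=1$, these are the only properties of the kernel used in Lemma~\ref{lem:fill} and Proposition~\ref{prop:weak}, so both results hold on each face.

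On a face, the RKHS embeds continuously in $H^s([0,1]^d)$. By Aronszajn's inclusion theorem, $k$ is dominated there by a constant multiple of the Mat\'ern kernel. The log-determinant is subadditive over the faces, so $\gamma_n\le Cn^\alpha$ and \eqref{eq:budget} holds. The bound $\gamma_n\ge cn^\alpha$ follows as in Proposition~\ref{prop:sharp}(i).

Now apply the max-calibrated case of Appendix~\ref{app:tight}, taking for $D$ a face that contains a dyadic cube on which $f\le\max f-\osc(f)/2$.
\end{proof}

\end{document}
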